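# Learning Distinguishable Stochastic Regular Tree Languages: the Role of the Strahler Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the PAC learning of nondeterministic probabilistic tree automata from random trees of arity at most two. We assume that mixtures of states are $\mu$-distinguishable: the $L_\infty$ distance (or a kernel distance) between the distributions they generate is at least $\mu$ times the $L_1$ distance. Suppose that the target has $n$ states, and that nearly all of its trees have fewer than $L$ nodes and Strahler number at most $s$. We learn it in variation distance from $\mu^{-2s}(nL)^{O(s)}$ examples, up to logarithms and a polynomial in the alphabet size and the inverse accuracy. The running time is polynomial in the size of the sample, and the output is an evaluator and a generator. If noisy parity is hard, then for every fixed $s$ the exponent $2s$ is optimal among polynomial time learners that output an evaluator. Under that assumption, the whole class is learnable in quasi-polynomial time but not in polynomial time.

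## 1 Introduction

Probabilistic tree automata underlie parsing with latent annotations [6] and latent tree models [15]. On unary trees they are the usual probabilistic automata on strings. Even these are hard to learn from random examples [13], so a positive result needs a condition on the target.

Thollard and Clark [20], following Ron, Singer and Tishby [17], use *distinguishability*: a difference between states must show, with margin $\mu$, in what the states generate. For deterministic string automata this gives polynomial algorithms [5, 16, 20], whose tests compare samples of about $\mu^{-2}$ strings. These algorithms need each prefix to determine a state, and [20] explicitly sets nondeterministic models aside.

We ask whether telling states apart is still enough for learning when the states are hidden and the data have the tree structure of sentences. The answer depends on the *Strahler number*, the number of registers needed to evaluate a tree. With distinguishability required of mixtures of states, we prove the following.

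- If the trees have Strahler number at most $s$, an efficient learner needs only $\mu^{-2s}$ examples, up to factors that for fixed $s$ are polynomial in $\log(1/\mu)$ and the other parameters (Theorem 1). The hypothesis can be evaluated and sampled, but it is not an automaton.
- If noisy parity is hard, no polynomial time learner that outputs an evaluator achieves a smaller exponent, for any fixed $s$ (Theorem 2).

The familiar $\mu^{-2}$ is thus the case $s=1$ of a general law. Since $s$ is at most logarithmic in the size of a tree, all distinguishable tree automata are learnable in quasi-polynomial time. The lower bound rules out polynomial time, although comparing two mixtures of states remains easy. Bounded $s$ is a relevant case: Strahler numbers measured on natural language sentences are about 3 or 4 [19].

Sections 2 to 4 give the definitions and discuss earlier work. Section 5 describes the algorithm and Section 6 proves it correct, also for the Kullback-Leibler divergence. Section 7 treats the running time and the lower bound.

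## 2 Preliminaries

Let $\Sigma$ be a finite alphabet whose symbols have arity 0, 1 or 2. Trees over $\Sigma$ are finite, and $|t|$ is the number of nodes of $t$.

The *Strahler number* $\mathrm{str}(t)$ is 1 for a leaf. A unary node has the number of its child. A binary node whose children have numbers $r_1,r_2$ has number $\max(r_1,r_2)$ if $r_1\ne r_2$, and $r_1+1$ otherwise. By induction, $|t|\ge 2^{\mathrm{str}(t)}-1$. See [7] for a survey.

**Definition 1.** A *probabilistic tree automaton* (PTA) $A$ has a finite set of states $Q_A$, an initial distribution on $Q_A$, and for each state $q$ a distribution on rules $q\to\sigma(q_1,\dots,q_k)$, where $k$ is the arity of $\sigma$. We require that applying rules independently, starting from any state $q$, produces a finite tree almost surely.

We write $D_q$ for the law of that tree. A *mixture* is a convex combination of the $D_q$. The target $D$ is the mixture given by the initial distribution.

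A *kernel* is a function $\kappa(t,t')=\langle\phi_\kappa(t),\phi_\kappa(t')\rangle$, where $\phi_\kappa$ maps trees into the unit ball of a Hilbert space. We assume that its values are rational and computable in polynomial time. Maps defined on trees are extended linearly to finite signed measures, and $\|f\|_\kappa=\|\phi_\kappa(f)\|$ is the norm used in kernel two-sample tests [10].

**Definition 2 ($\mu$-distinguishability).** Let $0<\mu\le1$. A PTA is *$\mu$-distinguishable for $\kappa$* if any two of its mixtures $D',D''$ satisfy
$$\|D'-D''\|_\kappa\ge\mu\,\|D'-D''\|_1 .$$
It is *$\mu$-distinguishable in $L_\infty$* if this holds with $\|\cdot\|_\infty$ on the left.

For the equality kernel, $\|\cdot\|_\kappa=\|\cdot\|_2\ge\|\cdot\|_\infty$. The $L_\infty$ condition is therefore a special case, and it requires no choice of features.

For another example, let $\phi_\kappa$ be a finite vector of features. If the vectors $\phi_\kappa(D_q)$ are linearly independent with least singular value $\sigma_{\min}$, the definition holds with $\mu=\sigma_{\min}/\sqrt{|Q_A|}$.

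## 3 Learning distributions

The learner has an oracle $DRAW_D(N)$ that returns $N$ independent trees. We go through the other information it receives.

**$\Sigma$ and $n$.** The alphabet and a bound $n$ on the number of states are given. The states that generated an example are not observed.

**$\mu$ and $\kappa$.** In [17, 20] distinguishability is a lower bound on the distance between any two *states*. See [11] for an $L_2$ version and [3] for lower bounds in a query model.

Without determinism, this pairwise condition is of no help. Given any PTA, split each state $q$ into two copies entered with equal probability. With a small probability $\theta$, let each copy stop at a new leaf $(q',y)$. Here $q'$ is a uniform state, and the bit $y$ names the copy if $q'=q$ and is uniform otherwise. Any two states are now at $L_\infty$ distance at least $\theta/(2n)$. Yet the new examples are merely the old ones, randomly pruned and given uniform new leaves.

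This is why Definition 2 speaks of mixtures. It imposes no gap, since two states may be arbitrarily close. It does not follow from the pairwise condition, so our result does not contain those of [5, 20].

**Contexts.** Nothing is given or assumed about the contexts in which states occur. This is the main difference from spectral methods on strings [12, 18] and on trees [2, 6, 15]. Those methods work with nonsingular transition matrices, or with a matrix that correlates the inside of a node with its outside. Their guarantees degrade with its least nonzero singular value, which Definition 2 does not control.

For sequences, a one-sided condition called observability gives a quasi-polynomial algorithm whose exponent is polynomial in the inverse margin [9]. Conditions of this kind can be dropped when the learner may query the target [8, 14]. Our learner makes no queries.

**$L$ and $s$.** These bound the size and the Strahler number of most examples. Both can be estimated from a sample.

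## 4 The learning model

We keep the error function as a parameter, as in [20], and represent hypotheses as in [13].

**Definition 3 ($f$-PAC).** An algorithm *$f$-PAC learns* a class if, for every target $D$ in the class and all $\epsilon,\delta\in(0,1)$, it returns with probability at least $1-\delta$ a distribution $\hat D$ with $f(D,\hat D)\le\epsilon$. The distribution is given by an *evaluator*, which computes $\hat D(t)$, and a *generator*, which samples from $\hat D$. Time bounds apply to these two programs as well (in expectation for the generator).

Except in Section 6.2, $f$ is the variation distance $d_V(D,\hat D)=\frac12\|D-\hat D\|_1$. The lower bound uses only the evaluator.

In the *noisy parity* problem, a secret $a\in\{0,1\}^k$ must be recovered from independent pairs $(X,Y)$. Here $X$ is uniform and $Y$ is $\langle a,X\rangle \bmod 2$, flipped with probability $1/4$. The *noisy parity assumption* is that no algorithm running in time polynomial in $k$ recovers every secret with probability at least $1/2$.

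## 5 The STRATA algorithm

State merging builds its hypothesis incrementally, using the part already built to select the suffixes examined next. We keep this plan, but we select with real weights, and we represent the current state as a linear combination of the weighted samples collected so far.

Two difficulties arise. First, a partly generated tree has several open positions, whose states are correlated. We limit their number to $s$ by the classical register ordering [7]. Second, if the coefficients are updated one step at a time, the error may be multiplied at every step. We therefore refit the coefficients of the whole history at each step, by least squares.

Solving for a whole sequence of coefficients, and bounding the number of rounds by an elliptical potential [1], are ideas used in [8] with a query oracle. Here the least squares solution replaces the queries: when it is large, it supplies the weights for a new sample.

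From now on $L\ge2$ and $2^s\le L$. This loses nothing, since a tree with fewer than $L$ nodes has Strahler number at most $\log_2L$. If $\Sigma$ has no binary symbol we take $s=1$.

### 5.1 Derivations

A *forest* is a list of at most $s$ trees, possibly empty. We identify a tree with a forest of length one. A *move* $\xi$ is a partial injection $w\mapsto w\xi$ on forests, of one of two kinds.

- An *opening move* $[r]$, with $1\le r\le s$, acts as the identity.
- A move $[\sigma;r_1,\dots,r_k]$, with $k$ the arity of $\sigma$ and $1\le r_i\le s$, applies when the last tree of $w$ has root $\sigma$. It replaces that tree by its children, which are swapped if $k=2$ and $r_1<r_2$. It is undefined if the result would have more than $s$ trees.

There are at most $m=2|\Sigma|s^2$ moves. For a sequence of moves $u$ and a signed measure $F$ on forests, $u^{-1}F$ is the image of $F$ under $w\mapsto wu$. Mass on which the map is undefined is discarded.

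**Definition 4 (derivation).** A *derivation* is a sequence of moves that builds a tree from a single hole. Its first move is an opening move $[r]$, which gives the hole *type* $r$. Each later move $[\sigma;r_1,\dots,r_k]$ fills the last hole with $\sigma$ and appends holes of types $r_1,\dots,r_k$, swapped as above. This move is *admissible* if the Strahler rule applied to $r_1,\dots,r_k$ gives the type of the hole being filled. Opening moves are admissible only at the start, and only admissible moves are allowed. A derivation without holes is *complete*.

A derivation $u$ *fits* a tree $t$ if $tu$ is defined. Let $E(u)$ be the set of forests with one tree for each hole of $u$, whose Strahler numbers are the types of the holes. For the empty derivation, $E(u)$ is the set of trees with Strahler number at most $s$. Note that $u$ can fit $t$ although $tu\notin E(u)$.

**Lemma 1.**

1. A derivation has at most $s$ holes.
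2. If $u$ is incomplete, the sets $\{w: w\xi\in E(u\xi)\}$, for $\xi$ admissible, partition $E(u)$.
3. At most $J=(2sL^3)^s$ derivations of length at most $L$ fit any given tree.

*Proof.* (1) We show that the $i$-th hole has type at most $s-i+1$. A move never raises the type at the position it fills. A binary move puts the smaller of its two types at the next position, and that type is strictly less than the type of the filled hole. Since types are positive, $i\le s$.

(2) For $w\in E(u)$, the only suitable move records the root symbol of the last tree and the Strahler numbers of its children. If $u$ is empty, it records the Strahler number of the tree. Conversely, if $w\xi\in E(u\xi)$, admissibility gives $w\in E(u)$.

(3) Call a node of $t$ *large* if its subtree has at least $L$ nodes, and a *fork* if it has two large children. A derivation of length at most $L$ cannot fill a large subtree completely. By (1), each of its holes therefore has depth less than $L$ and at most $s-1$ forks strictly above it.

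The large nodes with these two properties lie on at most $2^{s-1}$ paths of at most $L$ nodes. The other such nodes lie in subtrees of size less than $L$ attached to these paths, unless $t$ itself has size less than $L$. So there are at most $2^sL^2\le L^3$ possible positions for a hole.

The positions and types of the holes determine the types of all filled nodes, and hence determine a nonempty derivation. The count is at most $(sL^3+1)^s+1\le J$. □

By (2), each tree $t$ with $\mathrm{str}(t)\le s$ has a unique complete derivation, of length $|t|+1$. The probability that a random tree has a derivation beginning with $u$ is
$$\pi(u)=(u^{-1}D)(E(u)).$$

Let $W$ be the span of the product measures $D_{q_1}\otimes\dots\otimes D_{q_j}$ on forests, for $0\le j\le s$. Its dimension is at most $R=(s+1)n^s$. Expanding the last factor by the rules of $A$ shows that $W$ is closed under every $\xi^{-1}$. In particular $u^{-1}D\in W$. This is why fitting ignores the types of open holes: conditioning on Strahler numbers would lead out of $W$, where Definition 2 says nothing.

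### 5.2 Tables and hypotheses

Put $\phi(t)=(\phi_\kappa(t),\,1,\,\mathbf e_{\mathrm{str}(t)})$, where the $\mathbf e_r$ are orthonormal. For a forest $w=(t_1,\dots,t_j)$ put $\Phi(w)=\phi(t_1)\otimes\dots\otimes\phi(t_j)$. Tensors of different orders are orthogonal, and the empty product is 1.

For a nonempty derivation $u$ with hole types $r_1,\dots,r_j$, the unit vector $\chi_u=\mathbf e_{r_1}\otimes\dots\otimes\mathbf e_{r_j}$ satisfies $\langle\chi_u,\Phi F\rangle=F(E(u))$.

We record the features of a forest before and after each move:
$$T(w)=\big(\Phi(w),\ (\Phi(w\xi))_\xi\big),$$
with a zero block when $w\xi$ is undefined. Let $\mathcal K$ be the Hilbert space of such block vectors, and write $y^\circ$ and $y^\xi$ for the blocks of $y\in\mathcal K$. Thus $(TF)^\xi=\Phi(\xi^{-1}F)$. At most $1+s+s^2$ blocks of $T(w)$ are nonzero, each of squared norm at most $3^s$. Hence $\|T(w)\|\le B=s2^{s+1}$.

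A *table* is a list of *rows* $h_1,\dots,h_d\in\mathcal K$, the first of which estimates $TD$. Given a tolerance $\tau>0$, define $G:\mathbb R^d\oplus\mathcal K\to\mathcal K$ by
$$G(c,e)=\sum_jc_jh_j+\tau e .$$
Let $S=GG^*=\tau^2I+\sum_jh_jh_j^*$ and $G^+=G^*S^{-1}$. Then
$$GG^+=I,\qquad \|G^+y\|^2=\langle y,S^{-1}y\rangle\le\|y\|^2/\tau^2. \tag{1}$$

The table defines positive probabilities $p(\xi\mid u)$ for the admissible moves, by induction on $|u|$. Let $u=\xi_1\dots\xi_\ell$ with $\ell\le L$, and let $u_i$ be its prefix of length $i$. Put $p_i=p(\xi_i\mid u_{i-1})$ and $p(u)=p_1\cdots p_\ell$.

**Definition 5 (chain).** A *chain* for $u$ is a sequence $z=(z_0,\dots,z_\ell)$ in $\mathbb R^d\oplus\mathcal K$ such that the vectors $y_i=Gz_i$ satisfy
$$y_0^\circ=h_1^\circ,\qquad p_i\,y_i^\circ=y_{i-1}^{\xi_i}\quad(1\le i\le\ell). \tag{2}$$
Let $z(u)$ be the chain that minimizes $\|z\|^2=\sum_i\|z_i\|^2$. Given a threshold $K$, we call $u$ *safe* if $\|z(u)\|\le K$.

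Since $G$ is onto, the chains form a nonempty closed affine space, so $z(u)$ exists and is unique. Truncating a chain gives a chain for a prefix. Every extension of an unsafe derivation is therefore unsafe.

If $u$ is incomplete and $\ell<L$, give each admissible move the score
$$b_u(\xi)=\langle\chi_{u\xi},\,(Gz_\ell(u))^\xi\rangle .$$
Normalize the positive parts of the scores to a distribution, using the uniform one if no score is positive. Round it, by a fixed rule, to a strictly positive dyadic distribution with $O(\log(mL/\epsilon))$ bits per entry, moving it by at most $\epsilon/(4L)$ in variation distance. The result is $p(\cdot\mid u)$.

A *run* is a derivation that is complete with length at most $L$, or has length exactly $L$. The hypothesis $\hat D$ draws a run according to $p$, and fills each remaining hole of type $r$ with a fixed smallest tree of Strahler number $r$. Distinct runs give distinct trees, so $\hat D(t)$ can be read from the derivation of $t$.

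### 5.3 Adding a row

For $|u|\le L$ define a random vector $\gamma(u)$ as follows. Continue $u$ to a run $x$ according to $p$, and put
$$\gamma(u)=\begin{cases}K\,z_{|u|}(x)/\|z(x)\|^2&\text{if $x$ is unsafe,}\\0&\text{otherwise.}\end{cases}$$
This uses no examples, and $\|\gamma(u)\|\le1$. Write $y\otimes\gamma$ for the operator $v\mapsto\langle\gamma,v\rangle y$, and set
$$M=\sum_{|u|\le L}T(u^{-1}D)\otimes\mathbb E\gamma(u),\qquad M_t=\sum_{\substack{|u|\le L\\ u\text{ fits }t}}T(tu)\otimes\gamma(u).$$
For $t$ drawn from $D$ we have $\mathbb EM_t=M$. By Lemma 1, the Hilbert-Schmidt norm of $M_t$ is at most $JB$.

**Algorithm 1: STRATA** (Strahler-ordered tree automaton learner)

*Data:* $\Sigma,n,\mu,\kappa,L,s,\epsilon,\delta$. *Result:* a distribution on trees.

1. Compute $K,\tau,d_*,\rho,N$ (see Section 6).
2. Let $h_1$ be the mean of $T(t)$ over $DRAW_D(N)$.
3. For $d=1,\dots,d_*-1$, with $G$ and $\gamma$ defined by $h_1,\dots,h_d$:
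   - Let $\hat M$ be the mean of $M_t$ over a new $DRAW_D(N)$, with fresh draws of $\gamma$.
   - If the operator norm $\|G^+\hat M\|$ is at most 6, return $\hat D$.
   - Otherwise find $v$ with $\|v\|\le1$ and $\|G^+\hat Mv\|>3$.
   - Let $h_{d+1}$ be $\hat Mv$, with each weight $\langle\gamma(u),v\rangle$ rounded to the nearest multiple of $\rho/(2JB)$.
4. Report failure.

## 6 Analysis of the algorithm

The parameters are
$$K=\Big\lceil\frac{28R}{\epsilon}\Big\rceil+1,\qquad \tau=\frac{\epsilon\,(\mu/3)^s}{24L^2mKR},\qquad d_*=\Big\lceil4R\log_2\frac{2RJB}{\tau}\Big\rceil,$$
$$\rho=\tau/d_*,\qquad N=\big\lceil24(JB/\rho)^2\ln(d_*/\delta)\big\rceil .$$

**Theorem 1.** Let $A$ be a PTA with at most $n$ states that is $\mu$-distinguishable for $\kappa$. Suppose that a tree drawn from $D$ has fewer than $L$ nodes and Strahler number at most $s$ with probability at least $1-\epsilon/4$. Then, with probability at least $1-\delta$, STRATA returns $\hat D$ with $d_V(D,\hat D)\le\epsilon$. It uses at most
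$$\mu^{-2s}\,(nL)^{O(s)}\,\frac{|\Sigma|^2}{\epsilon^4}\,\log^4\frac{2|\Sigma|}{\mu\epsilon\delta}$$
examples, and time polynomial in the total size of these examples.

The algorithm draws at most $d_*N$ examples. Since $1/\tau\le\mu^{-s}(nL)^{O(s)}|\Sigma|\epsilon^{-2}$, this gives the stated number. The running time is treated in Section 7.

We use a standard consequence of McDiarmid's inequality. The mean of $N$ independent copies of a Hilbert space vector of norm at most $C$ is, with probability at least $1-\delta'$, within
$$C\big(1+\sqrt{2\ln(1/\delta')}\big)/\sqrt N \tag{3}$$
of its expectation. Take $C=JB$ and $\delta'=\delta/d_*$. With probability at least $1-\delta$, all the means computed by the algorithm are within $\rho/2$ of their expectations. We assume this from now on.

Each row then has an exact counterpart:
$$\|h_j-Tf_j\|\le\rho,\qquad f_j\in W,\qquad\|Tf_j\|\le JB. \tag{4}$$
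For the first row, $f_1=D$. For a row built from $v$, take $f_j=\sum_u\langle\mathbb E\gamma(u),v\rangle\,u^{-1}D$, so that $Tf_j=Mv$.

**Lemma 2.** The algorithm does not report failure.

*Proof.* For a table with $d\le d_*$ rows put $\bar S=\tau^2I+\sum_{j\le d}(Tf_j)(Tf_j)^*$. By (4), $\langle Tf_j,y\rangle^2\le2\langle h_j,y\rangle^2+2\rho^2\|y\|^2$ for every $y$. Since $d\rho^2\le\tau^2$, we get $\bar S\preceq3S$.

When a row is added, its counterpart $y=Mv$ satisfies $\|G^+y\|\ge2$ by (1). Hence $\langle y,\bar S^{-1}y\rangle\ge4/3$. The determinant of $\bar S/\tau^2$ on the invariant subspace $TW$ is multiplied by $1+\langle y,\bar S^{-1}y\rangle>2$. That subspace has dimension at most $R$, so with $Z=JB/\tau$,
$$2^{d-1}\le(1+dZ^2)^R .$$
Let $\lambda=\log_2(2RZ)\ge3$. Then $1+d_*Z^2\le10R\lambda Z^2\le2^{3\lambda}$. A table with $d_*$ rows would give $4R\lambda-1\le3R\lambda$, which is false. □

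The next lemma shows that the hypothesis cannot often be unsafe without the algorithm finding a new row. It assumes nothing about the accuracy of $p$.

**Lemma 3.** When the algorithm stops, a run drawn according to $p$ is unsafe with probability at most $\epsilon/4$.

*Proof.* Fix a run $x$ with prefixes $u_i$, write $z=z(x)$, and put
$$z_i^*=G^+T(u_i^{-1}D)/p(u_i).$$
By (1), the sequence $z^*$ satisfies all the equations (2) except perhaps the first. We repair that one by adding $(h_1-TD)^\circ/\tau$ to the $\circ$ block of the $\mathcal K$ component of $z_0^*$. This correction has norm at most 1 and affects no other equation.

The chain of least norm has inner product $\|z\|^2$ with every chain. Therefore $\langle z,z^*\rangle\ge\|z\|^2-\|z\|$. If $x$ is unsafe, it follows that
$$K\langle z,z^*\rangle/\|z\|^2\ge K-1 .$$
Multiply by $p(x)$ and sum over the unsafe runs. Then group the terms by prefix $u$, noting that $p(x)/p(u)$ is the probability of continuing $u$ to $x$. We obtain
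$$(K-1)\Pr[\text{unsafe}]\le\sum_{|u|\le L}\big\langle\mathbb E\gamma(u),\,G^+T(u^{-1}D)\big\rangle=\operatorname{tr}(G^+M).$$
The range of $M$ lies in $TW$, so $G^+M$ has rank at most $R$. At the stopping round its norm is at most 7, by (1). The trace is thus at most $7R\le(K-1)\epsilon/4$. □

### 6.1 Estimating the probabilities

It remains to show that $p$ is accurate after safe derivations. The following lemma is the only place where distinguishability is used.

**Lemma 4.** There is a measure $\Lambda$ on forests, of total mass at most $R$, such that for all $F\in W$ and all forests $w$,
$$|F(w)|\le(3/\mu)^s\,\|\Phi F\|\,\Lambda(w).$$

*Proof.* Let $V$ be the span of the $D_q$, and let $f\in V$ have total mass $c$. Then $f-cD$ is a multiple of a difference of two mixtures. By Definition 2,
$$\|f\|_1\le\frac{\|f\|_\kappa+|c|}{\mu}+|c|\le\frac3\mu\|\phi(f)\| .$$

By Auerbach's lemma, a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm 1. Let $(g_i)$ be such a basis of $(V,\|\cdot\|_1)$. By the inequality above, the $i$-th coordinate of $f$ equals $\langle v_i,\phi(f)\rangle$ for some vector $v_i$ of norm at most $3/\mu$.

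For a list $I$ of at most $s$ indices, let $g_I$ and $v_I$ be the corresponding tensor products. The $g_I$ span $W$, and $\langle v_I,\Phi g_{I'}\rangle$ is 1 if $I=I'$ and 0 otherwise. So $F=\sum_I\langle v_I,\Phi F\rangle g_I$, and we can take $\Lambda=\sum_I|g_I|$. □

**Lemma 5.** For each $\ell<L$,
$$\sum_u\sum_\xi\big|p(u)b_u(\xi)-\pi(u\xi)\big|\le\frac{\epsilon}{4L},$$
where $u$ ranges over the safe incomplete derivations of length $\ell$ and $\xi$ over the admissible moves.

*Proof.* Fix such a derivation $u=\xi_1\dots\xi_\ell$. Write $z_i(u)=(c_i,e_i)$ and $y_i=Gz_i(u)$, and put $F_i=\sum_jc_{ij}f_j\in W$. By (4) and safety,
$$\|y_i-TF_i\|\le\rho\sqrt d\,K+\tau K\le2\tau K. \tag{5}$$

Let $\Delta_0=F_0-D$ and $\Delta_i=p_iF_i-\xi_i^{-1}F_{i-1}$ for $i\ge1$. These measures lie in $W$. By (2), (4) and (5), $\|\Phi\Delta_i\|\le4\tau K$. Lemma 4 then gives the pointwise bound
$$|\Delta_i|\le\zeta\Lambda,\qquad\zeta=4\tau K(3/\mu)^s .$$
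The measure $\Delta_i$ depends on the whole of $u$, including the moves after time $i$. The bound does not, and this is what allows us to sum over $u$.

Put $\omega_0=1$ and $\omega_i=p(u_{i-1})$ for $i\ge1$. Telescoping gives
$$p(u)F_\ell-u^{-1}D=\sum_{i=0}^{\ell}\omega_i\,(\xi_{i+1}\dots\xi_\ell)^{-1}\Delta_i .$$
Apply $\xi^{-1}$ and evaluate on $E(u\xi)$. By (5), $b_u(\xi)$ is within $2\tau K$ of $(\xi^{-1}F_\ell)(E(u\xi))$. Hence
$$|p(u)b_u(\xi)-\pi(u\xi)|\le2\tau K\,p(u)+\zeta\sum_{i=0}^\ell\omega_i\,\Lambda\{w:\ w\xi_{i+1}\dots\xi_\ell\xi\in E(u\xi)\}.$$

Fix $i$ and the prefix $u_i$. By Lemma 1(2), the sets on the right are disjoint for distinct continuations $\xi_{i+1}\dots\xi_\ell\xi$, so their measures add up to at most $R$. The sum of $\omega_i$ over all prefixes $u_i$ is at most $m$. The total is therefore at most
$$2\tau Km+L\zeta mR\le6LmKR\,\tau(3/\mu)^s=\frac{\epsilon}{4L}.\qquad\square$$

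*Proof of the error bound in Theorem 1.* Let $\alpha$ be a real vector, and let $\bar\alpha$ be its normalized positive part (any distribution if $\alpha_+=0$). For a distribution $\nu$ and $c\ge0$,
$$c\|\bar\alpha-\nu\|_1\le\big|c-\|\alpha_+\|_1\big|+\|\alpha_+-c\nu\|_1\le2\|\alpha-c\nu\|_1 .$$
Apply this with $\alpha=p(u)b_u$, $c=\pi(u)$ and $\nu=\pi(\cdot\mid u)$, the true law of the next move. Lemma 5 and the rounding rule give
$$\sum_{u}\pi(u)\,d_V\big(p(\cdot\mid u),\pi(\cdot\mid u)\big)\le\frac\epsilon4+\frac\epsilon4, \tag{6}$$
where the sum is over the safe incomplete derivations of length less than $L$.

Now couple $D$ and $\hat D$. First decide whether the true tree has Strahler number at most $s$. If it does, generate its derivation and the run of $p$ together, coupling each move optimally until they differ. The two trees can differ only in three cases.

- The true tree has Strahler number above $s$ or at least $L$ nodes. This has probability at most $\epsilon/4$.
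- The derivations separate just after a safe prefix. This has probability at most $\epsilon/2$, by (6).
- They separate just after an unsafe prefix. The run of $p$ is then unsafe, which has probability at most $\epsilon/4$ by Lemma 3.

Hence $d_V(D,\hat D)\le\epsilon$. □

### 6.2 $f$-PAC learnability issues

Thollard and Clark [20] argue that the Kullback-Leibler divergence is the appropriate error function for applications. A standard smoothing step reaches it with the same exponent of $\mu$.

**Corollary 1.** Let $A$ have at most $n$ states and be $\mu$-distinguishable for $\kappa$. Suppose that $\mathbb E_D|t|^2\le\bar L^2$ and that $\mathrm{str}(t)\le s$ almost surely. Then $D$ is KL-PAC learnable from
$$\mu^{-2s}(2n\bar L|\Sigma|/\epsilon)^{O(s)}\log^4\frac{2}{\mu\delta}$$
examples, in time polynomial in their total size. With no assumption on Strahler numbers, the same holds with $s=O(\log(2\bar L|\Sigma|/\epsilon))$.

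*Proof.* Let $U$ generate a tree by labelling each node with a fixed leaf symbol with probability $2/3$, and with a uniform symbol otherwise. The expected size is finite, and $U(t)\ge(3|\Sigma|)^{-|t|}$.

Apply Theorem 1 with accuracy $\eta$ and $L=\lceil2\bar L/\sqrt\eta\,\rceil$. Markov's inequality shows that this $L$ is large enough. For the last claim, take $s=\lfloor\log_2L\rfloor$. Return $D'=(1-\eta)\hat D+\eta U$, which satisfies $d_V(D,D')\le2\eta$.

For $x\ge1$ we have $\ln x\le(1-1/x)(1+\ln x)$. Using this and the Cauchy-Schwarz inequality,
$$\mathrm{KL}(D\|D')\le\sum_t(D(t)-D'(t))_+\Big(1+\ln\frac1\eta+|t|\ln(3|\Sigma|)\Big)\le6\sqrt\eta\,\bar L\ln(3|\Sigma|).$$
It suffices to take $\eta$ of order $(\epsilon/(\bar L\ln(3|\Sigma|)))^2$. □

## 7 Algorithm complexity

Each row is a combination of at most $NJ$ vectors $T(w)$ with short rational weights. Inner products between blocks of such vectors are computed from $\kappa$. The derivations that fit a tree are closed under prefixes, so they can be listed by depth-first search.

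Let $\mathcal U$ be the span of the blocks of the rows. Projecting every block of every $e_i$ onto $\mathcal U$ preserves (2) and does not increase the norm. So $z(u)$ is found by solving a rational linear system of polynomial size.

The stopping test asks whether the rational quadratic form $36\|v\|^2-\|G^+\hat Mv\|^2$ is nonnegative on the span of the sampled vectors $\gamma(u)$. Symmetric Gaussian elimination decides this or returns a violating vector. Scaling that vector by a power of two, so that $1/2\le\|v\|\le1$, gives the required $v$.

The two rounding steps keep bit lengths from growing between moves and between rounds. Learning, evaluation and generation thus take polynomial time. This completes the proof of Theorem 1.

With $s=\lfloor\log_2L\rfloor$, the bound is $(nL/\mu)^{O(\log L)}$ times a polynomial in $|\Sigma|$, $1/\epsilon$ and $\log(1/\delta)$, with no restriction on the shapes of the trees.

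### 7.1 The exponent is optimal

**Theorem 2.** Consider learners that output an evaluator, with $\epsilon=1/25$ and $\delta=1/4$. They need only succeed on PTA that are $\mu$-distinguishable in $L_\infty$ and whose trees all have fewer than $L$ nodes.

1. Fix $s\ge1$ and $0\le c<2s$. Under the noisy parity assumption, no learner running in time $\mathrm{poly}(n,|\Sigma|,L,1/\mu)$ learns the targets with Strahler numbers at most $s$ from $\mu^{-c}\,\mathrm{poly}(n,|\Sigma|,L)$ examples.
2. Under the same assumption, no learner for the whole class runs in time $\mathrm{poly}(n,|\Sigma|,L,1/\mu)$.
3. A learner for the whole class running in time $(n|\Sigma|L/\mu)^{o(\log L)}$ would solve noisy parity on $k$ bits in time $k^{o(\log k)}$.

The construction splits a hidden bit into additive shares, one for each of $2^{s-1}$ copies of the parity automaton of [13]. Every state occasionally stops and gives a weak hint of its bit, which makes the automaton distinguishable. But the hints reveal more than a noisy parity example only when at least $s$ of them are combined, and their biases then multiply.

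*Proof.* **The automata.** Let $s,k\ge1$, let $\beta\in(0,1]$ be rational, and let $a\in\{0,1\}^k$. Put
$$n=2(s+k),\qquad L=2^{s-1}(k+2),\qquad\theta=\frac1{10L},\qquad\mu=\frac{\theta\beta}{n}.$$
The states of $A_a$ are the pairs $(i,b)$ of a *level* $1\le i\le s+k$ and a bit. The alphabet has one binary symbol, two unary symbols $0$ and $1$, and a leaf $o_{i,y}$ for each level $i$ and bit $y$. The initial state is $(1,0)$ with probability $3/4$ and $(1,1)$ otherwise.

State $(s+k,b)$ emits the *final leaf* $o_{s+k,b}$. A state $(i,b)$ with $i<s+k$ behaves as follows.

- With probability $\theta$ it emits a *hint* $o_{i,y}$, where $y=b$ with probability $(1+\beta)/2$.
- Otherwise, if $i<s$, it emits the binary symbol with child states $(i+1,b')$ and $(i+1,b\oplus b')$, for a uniform bit $b'$.
- Otherwise it emits a uniform unary symbol $x$ with child state $(i+1,\,b\oplus a_{i-s+1}x)$.

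All trees have fewer than $L$ nodes and Strahler number at most $s$.

**Distinguishability.** Let $f=\sum c_{i,b}D_{(i,b)}$. Only states of level $i$ can generate the one-node tree $o_{i,y}$. For $i<s+k$,
$$\max_y|f(o_{i,y})|=\frac\theta2\big(|c_{i,0}+c_{i,1}|+\beta|c_{i,0}-c_{i,1}|\big)\ge\theta\beta\max_b|c_{i,b}| .$$
Also $f(o_{s+k,b})=c_{s+k,b}$. Since $\|f\|_1\le n\max|c_{i,b}|$, we get $\|f\|_\infty\ge\mu\|f\|_1$.

**The distribution.** Let $h(t)$ be the number of hints in $t$, and let $Y(t)$ be the sum modulo 2 of the bits of all its leaves. Let $X(t)\in\{0,1\}^k$ have as $j$-th entry the sum modulo 2 of the unary symbols at level $s+j-1$.

The law of the shape of a tree depends neither on $a$ nor on the bits of the states. Let $U_i$ draw a shape from level $i$, and then make all unary symbols and leaf bits independent and uniform. We claim that
$$D_{(i,b)}(t)=U_i(t)\big(1+\beta^{h(t)}(-1)^{b+Y(t)+\langle a,X(t)\rangle}\big).$$
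This is immediate for leaves, and is preserved by unary rules. For binary rules it follows from
$$\tfrac12\sum_{b'}\big(1+\alpha_1(-1)^{b'}\big)\big(1+\alpha_2(-1)^{b+b'}\big)=1+\alpha_1\alpha_2(-1)^b .$$
The target is therefore
$$D^a(t)=U_1(t)\big(1+\tfrac12\beta^{h(t)}(-1)^{Y(t)+\langle a,X(t)\rangle}\big). \tag{7}$$

**Simulating examples.** Given noisy parity examples for $a$, draw a shape and distinguish three cases.

(i) *The shape has a final leaf.* Every unary level is then present, so $(X,Y)$ is uniform under $U_1$ given the shape. Take one noisy parity example, whose density is $1+\frac12(-1)^{Y+\langle a,X\rangle}$. Replace $Y$ by a uniform bit with probability $1-\beta^h$. Choose the labels uniformly among those that give this pair $(X,Y)$. This produces exactly the conditional law given by (7).

(ii) *The shape has no unary node.* Then $X=0$, so (7) does not involve $a$ and we sample from it directly.

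(iii) *The shape has a unary node and no final leaf.* Choose all the labels uniformly.

In case (iii), a unary node has $s-1$ binary ancestors. The tree thus has at least $s$ leaves, all of them hints, and $h\ge s$. The simulated distribution $\tilde D$ therefore satisfies
$$\mathrm{KL}(D^a\|\tilde D)\le\sum_t\frac{(D^a(t)-\tilde D(t))^2}{\tilde D(t)}\le\frac{\beta^{2s}}4 .$$

By Pinsker's inequality, samples of size at most $\beta^{-2s}/8$ from $D^a$ and from $\tilde D$ are within variation distance $1/8$. Take a learner that uses no more examples than this, and run it on simulated examples, stopping it at its time bound. With probability at least $5/8$ it returns $\hat D$ with $d_V(D^a,\hat D)\le1/25$.

**Recovering the secret.** Given $X$, draw a uniform tree $t$ without hints and with $X(t)=X$. Let $t'$ be $t$ with the bit of its leftmost leaf flipped. Predict $\langle a,X\rangle$ by the value of $Y$ on whichever of $t,t'$ has the larger probability under $\hat D$, breaking ties arbitrarily.

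By (7), the two true probabilities differ by half of their sum. A pair on which the prediction can be wrong thus contributes at least half of its mass to $\|D^a-\hat D\|_1$. All pairs have the same mass, and their total mass is at least $9/10$. For uniform $X$, the error probability is therefore at most $\frac{20}9\cdot\frac2{25}<\frac15$.

We finish by self-correction [4]. The sum of the predictions at a uniform $X$ and at $X$ with its $j$-th bit flipped equals $a_j$ with probability at least $3/5$. Majority votes over $O(\log 2k)$ trials per bit recover $a$ with probability at least $4/5$. The overall success probability is at least $1/2$.

**Choice of parameters.** For (1), $s$ is fixed, so $n$, $|\Sigma|$ and $L$ are $O(k)$. Take $\beta=k^{-r}$ for an integer constant $r$, so that $1/\mu=O(k^{r+2})$. The learner uses $O(k^{c(r+2)+C})$ examples, for some $C$ independent of $r$. Since $c<2s$, we can fix $r$ so that this is below $k^{2sr}/8$ for all large $k$. The reduction then solves noisy parity in polynomial time.

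For (2), a polynomial time learner uses at most $\mu^{-c}\,\mathrm{poly}(n,|\Sigma|,L)$ examples for some $c$. Apply (1) with $s>c/2$.

For (3), take $s=\lceil\log_2k\rceil$ and $\beta=1/k$. Then $n$, $|\Sigma|$, $L$ and $1/\mu$ are polynomial in $k$. The learner takes time $k^{o(\log k)}$, and so uses fewer than $\beta^{-2s}/8$ examples for large $k$. □

The obstacle is computational: the family has only $2^k$ members, so exhaustive search learns it from $O(k)$ examples. Nor does it lie in comparing states. By (3), two mixtures at $L_1$ distance $\eta$ can be told apart from $O((\mu\eta)^{-2})$ examples, whatever $s$ is.

## 8 Conclusion and further work

Distinguishability of mixtures suffices for learning nondeterministic tree automata, with no condition on contexts. Under the noisy parity assumption, its cost to an efficient learner is a factor $\mu^{-2}$ for each register needed to evaluate the trees.

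Three questions remain. We have not shown that the factor $(nL)^{O(s)}$ is necessary when $\mu$ is constant. We do not know whether the same sample size can be achieved with a PTA as the hypothesis. Finally, one can assume instead that states are distinguished by the contexts in which they occur. Our lower bound does not address that condition, and it would be interesting to know whether it allows polynomial time on all trees.
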